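# Optimal Ratios for Robust Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive policy has robustness ratio $\alpha$ if it earns an $\alpha$ fraction of the best worst-case utility and also an $\alpha$ fraction of the best expected utility. For utilities that are both worst-case submodular and adaptive submodular, Tang (2022) obtained ratios tending to $1-\mathrm e^{-1/2}\approx0.3935$ under a cardinality constraint and to $1/3$ under a partition matroid constraint. We improve both. Under a cardinality constraint, the best ratio that can be guaranteed tends to exactly $\ln2/(1+\ln2)\approx0.4094$, and we determine the whole limiting trade-off between the two objectives. The policy attaining this ratio uses optimal policies for the two separate objectives as subroutines. We show that no polynomial-time policy beats $1-\mathrm e^{-1/2}$ by a constant unless P = NP. Under a partition matroid with large capacities, we raise $1/3$ to $1-\mathrm e^{-1/2}$ in polynomial time, which is therefore optimal among efficient policies. We also give a simultaneous guarantee for every $p$-system, and prove that Tang's worst-case ratio $1/(p+1)$ is NP-hard to improve for every $p$.

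## 1. Introduction

In active learning, sensor placement and viral marketing, a decision maker selects items one at a time and sees the random state of each before choosing the next. Golovin and Krause (2011a) showed that a greedy policy has near-optimal expected utility when the utility is adaptive submodular. Tang (2022) introduced worst-case submodularity, which plays the same role for the least favorable realization, and asked for one policy that is good under both criteria.

Tang's hybrid policy gives half of the budget to a worst-case greedy policy and half to an average-case greedy policy. Its robustness ratio is at least $1-\mathrm e^{-\lfloor k/2\rfloor/k}$ under a cardinality constraint $k$. Under a partition matroid, the guarantee tends to $1/3$ as the capacities grow. These bounds combine a loss caused by the conflict between the criteria with a loss caused by greedy selection. Two questions separate these losses.

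*What is the largest robustness ratio that some policy attains on every instance?*

*What is the largest ratio that can be attained in polynomial time?*

Our main result answers the first question for cardinality constraints. For every $k\ge2$ there is a policy with robustness ratio at least
$$
\frac{h}{1+h},\qquad\text{where } h=\sum_{j=\lceil k/2\rceil}^{k-1}\frac1j
$$
(Theorem 3). This exceeds Tang's ratio for every such $k$ and tends to $\ln2/(1+\ln2)$. No larger limit is possible, even with unlimited computation (Theorem 6).

One might expect the answer to be $1/2$, since some half of a set always carries half of its submodular value. The first half of an adaptive policy, however, may serve mainly to gather information for the second half. We handle this by selecting greedily while marginal utilities are large, and switching to a truncated optimal policy once they are so small that truncation costs little.

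For the second question, the answer is $1-\mathrm e^{-1/2}$ in the limit, for both cardinality and partition matroid constraints (Theorems 4 and 7). The table lists our results. Its first three rows are limits for large capacities.

| Problem | Tang (2022) | Guarantee proved here | Upper bound proved here |
|---|---|---|---|
| Robust, cardinality, any policy | $1-\mathrm e^{-1/2}$ | $\frac{\ln2}{1+\ln2}$ | $\frac{\ln2}{1+\ln2}$ |
| Robust, cardinality, efficient | $1-\mathrm e^{-1/2}$ | | $1-\mathrm e^{-1/2}$ if P ≠ NP |
| Robust, partition matroid, efficient | $1/3$ | $1-\mathrm e^{-1/2}$ | $1-\mathrm e^{-1/2}$ if P ≠ NP |
| Robust, $p$-system, efficient | left open | $\frac1{2p+1}$, up to a necessary additive term | $\frac1{2p}$ |
| Worst case, $p$-system, efficient | $\frac1{p+1}$ | | $\frac1{p+1}$ if P ≠ NP |

## 2. Related Works

The greedy ratio $1/(p+1)$ for submodular set functions goes back to Fisher et al. (1978); a proof for $p$-systems appears in Calinescu et al. (2011). Golovin and Krause (2011a,b) proved the average-case adaptive ratios $1-1/\mathrm e$ for cardinality constraints and $1/(p+1)$ for $p$-systems.

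The closest work is Tang (2022), whose model and hypotheses we use unchanged. That paper proves the worst-case ratio $1/(p+1)$ in its Theorem 1, and the two robustness ratios above in its Theorems 4 and 5. It takes an upper bound of $1/p$ for the worst-case problem from Badanidiyuru and Vondrák (2014), and leaves the robust problem for $p$-systems open. Yuan and Tang (2023) treat covering and knapsack versions of the worst-case problem. We know of no earlier improvement of either robustness ratio.

Several of our tools come from earlier work. Lemma 1 restates comparison arguments of Tang and of Golovin and Krause, and concatenating one policy for each criterion is Tang's idea. Sun et al. (2020) cycle through the parts of a partition matroid with large capacities to obtain nearly $1-1/\mathrm e$ for set functions. Section 5.2 adapts that idea with a finer schedule. Section 5.3 combines the classical counting argument for $p$-systems with turn-taking. Amanatidis et al. (2024) analyze greedy turn-taking when each objective has its own constraint, whereas our two criteria share one. Hiding good items among decoys is a standard lower-bound device (Nemhauser and Wolsey 1978), which we combine with additive secret sharing.

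## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$.

### 3.1. Items and States

Let $E$ be a finite set of items and $O$ a finite set of states. A *realization* is a map $\phi:E\to O$. The true realization $\Phi$ is drawn from a known prior with support $U^+$.

A *partial realization* $\psi$ is the restriction of some member of $U^+$ to a set $\mathrm{dom}(\psi)$. We view it as a set of item–state pairs, and write $\phi\sim\psi$ when $\psi\subseteq\phi$.

### 3.2. Policy and Adaptive/Worst-case Submodularity

As in Tang's robust problem, a *policy* $\pi$ is deterministic. Based on its observations, it stops or selects an item and sees its state. Selecting an item again changes nothing. Let $E(\pi,\phi)$ be the set selected under $\phi$. The truncation $\pi_t$ stops after at most $t$ selections. The concatenation $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from scratch.

The utility $f(S,\phi)\ge0$ always has *minimal dependency*: it depends only on the restriction $\psi$ of $\phi$ to $S$. We therefore write it as $f(\psi)$. Define
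$$
f_{wc}(\pi)=\min_{\phi\in U^+}f(E(\pi,\phi),\phi),\qquad f_{avg}(\pi)=\mathbb E\,f(E(\pi,\Phi),\Phi),
$$
and
$$
\begin{aligned}
f_{wc}(e\mid\psi)&=\min_{\phi\in U^+,\ \phi\sim\psi}f(\psi\cup\{(e,\phi(e))\})-f(\psi),\\
f_{avg}(e\mid\psi)&=\mathbb E\big[f(\psi\cup\{(e,\Phi(e))\})\mid\Phi\sim\psi\big]-f(\psi).
\end{aligned}
$$
Both marginals vanish when $e\in\mathrm{dom}(\psi)$.

**Definition 1.** The utility is

- *worst-case monotone* if $f_{wc}(e\mid\psi)\ge0$ for all $e$ and $\psi$;
- *worst-case submodular* if $f_{wc}(e\mid\psi)\ge f_{wc}(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$;
- *adaptive submodular* if the same inequality holds for $f_{avg}$.

We call $f$ *worst-case admissible* if it has the first two properties, and *admissible* if it has all three.

These are the hypotheses of Tang's worst-case and robust theorems, respectively. Worst-case monotonicity gives $f(\psi)\le f(\psi')$ for $\psi\subseteq\psi'$. It also extends both submodularity inequalities to $e\in\mathrm{dom}(\psi')$.

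**Lemma 1.** *Let $\sigma$ be a policy.*

*(a) If $f$ is worst-case admissible, then for every $\psi$ there is $\phi^*\in U^+$ with $\phi^*\sim\psi$ and*
$$
f_{wc}(\sigma)\le f(\psi)+\sum_{e\in E(\sigma,\phi^*)}f_{wc}(e\mid\psi).
$$

*(b) If $f$ is admissible and $\Psi$ is the final observation of a policy $\pi$, then*
$$
f_{avg}(\sigma)\le f_{avg}(\pi)+\mathbb E\sum_{e\in E(\sigma,\Phi)}f_{avg}(e\mid\Psi).
$$

*Proof:* We may assume that $\sigma$ never repeats an item.

(a) Put $\psi_0=\psi$ and run $\sigma$. When it selects $e_i$, answer with a state attaining the minimum in $f_{wc}(e_i\mid\psi_{i-1})$, and add this pair to obtain $\psi_i$. Suppose that $\sigma$ stops after $m$ steps. Any $\phi^*\in U^+$ extending $\psi_m$ reproduces this run. Hence
$$
f_{wc}(\sigma)\le f(\psi_m)=f(\psi)+\sum_{i\in[m]}f_{wc}(e_i\mid\psi_{i-1})\le f(\psi)+\sum_{i\in[m]}f_{wc}(e_i\mid\psi).
$$

(b) Run $\pi@\sigma$. Consider a history just before $\sigma$ selects an item $e$, and let $\psi'$ be everything observed in it. Since the policies are deterministic, this history occurs exactly when $\Phi\sim\psi'$. The conditional expected gain is thus $f_{avg}(e\mid\psi')\le f_{avg}(e\mid\Psi)$. Sum over the steps of $\sigma$ and use $f_{avg}(\sigma)\le f_{avg}(\pi@\sigma)$. $\Box$

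Our hard instances are built as follows. A hidden parameter $y$ takes finitely many values, each with positive probability. It determines the states and a set function $F_y$. Write $F_y(e\mid S)=F_y(S\cup\{e\})-F_y(S)$.

**Definition 2.** The family $(F_y)$ is *transparent* if, for every $S$ and $e$, the states of the items in $S$ determine both $F_y(S)$ and $F_y(e\mid S)$.

**Lemma 2.** *A transparent family of nonnegative monotone submodular functions defines an admissible utility.*

*Proof:* Minimal dependency is part of transparency. Both marginals of $e$ at $\psi$ equal $F_y(e\mid\mathrm{dom}(\psi))\ge0$ for any $y$ consistent with $\psi$. For $\psi\subseteq\psi'$, choose $y$ consistent with $\psi'$ and apply submodularity of $F_y$. $\Box$

### 3.3. Problem Formulation

Let $\mathcal I\subseteq2^E$ be nonempty and closed under taking subsets. A *base* of $R\subseteq E$ is a maximal member of $\mathcal I$ inside $R$. We call $\mathcal I$ a *$p$-system*, for an integer $p\ge1$, if any two bases of the same set differ in size by a factor of at most $p$. An intersection of $p$ matroids is a $p$-system (see Calinescu et al. 2011).

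A policy is *feasible* if $E(\pi,\phi)\in\mathcal I$ for all $\phi\in U^+$. Let $\pi^*_{wc}$ and $\pi^*_{avg}$ be feasible policies maximizing $f_{wc}$ and $f_{avg}$, and put
$$
\alpha_{wc}(\pi)=\frac{f_{wc}(\pi)}{f_{wc}(\pi^*_{wc})},\qquad
\alpha_{avg}(\pi)=\frac{f_{avg}(\pi)}{f_{avg}(\pi^*_{avg})},\qquad
\alpha(\pi)=\min\{\alpha_{wc}(\pi),\alpha_{avg}(\pi)\},
$$
with $0/0=1$. The *worst-case problem* is to maximize $\alpha_{wc}$. The *robust problem* is to maximize the *robustness ratio* $\alpha$.

A policy is *efficient* if it runs in polynomial time given oracles for $f(\psi)$, the two marginals and membership in $\mathcal I$. In our NP-hardness reductions, these oracles can be evaluated in polynomial time.

## 4. Worst-case Adaptive Submodular Maximization

### 4.1. Improved Results for a Reduced Cardinality Budget

We first ask how much of the value of a $k$-item policy can be kept with $\ell$ items. For $1\le\ell\le k-1$ and $q\in(0,1)$, define
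$$
h_{k,\ell}=\sum_{u=0}^{\ell-1}\frac1{k-\ell+u},\qquad r_{k,\ell}=\frac{h_{k,\ell}}{1+h_{k,\ell}},\qquad
L(q)=\ln\frac1{1-q},\qquad \rho(q)=\frac{L(q)}{1+L(q)}.
$$
Comparing the sum with an integral gives $h_{k,\ell}\ge L(\ell/k)$. Comparing power series gives $1+L(q)>\mathrm e^q$. Thus
$$
r_{k,\ell}\ge\rho(\ell/k)>1-\mathrm e^{-\ell/k}.\tag{1}
$$
The last expression is the greedy guarantee used by Tang.

The *Worst-case Switching Policy* $\pi^{sw}$ receives a reference policy $\sigma$ that selects at most $k$ items, together with its value $W=f_{wc}(\sigma)$.

> **Algorithm 1: Worst-case Switching Policy $\pi^{sw}(\sigma,\ell)$**
>
> Set $\psi_0=\emptyset$ and $\eta=W/(1+h_{k,\ell})$. For $u=0,\dots,\ell-1$:
>
> 1. Compute $m_u=\max_{e\in E}f_{wc}(e\mid\psi_u)$.
> 2. If $(k-\ell+u)\,m_u\le\eta$, run $\sigma_{\ell-u}$ from scratch and stop.
> 3. Otherwise select an item attaining $m_u$, and add its observed state to $\psi_u$ to obtain $\psi_{u+1}$.

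**Theorem 1.** *If $f$ is worst-case admissible, then $\pi^{sw}(\sigma,\ell)$ selects at most $\ell$ items and has worst-case utility at least $r_{k,\ell}\,f_{wc}(\sigma)$.*

*Proof:* The bound on the number of items is clear. Fix $\phi\in U^+$ and let $\psi$ be the final observation. If the policy never switches, then
$$
f(\psi)\ge\sum_{u=0}^{\ell-1}m_u\ge\eta\,h_{k,\ell}=r_{k,\ell}W.
$$

Suppose that it switches at step $u$. Take $\phi^*\sim\psi$ from Lemma 1(a). Since $\psi$ contains all the observations of $\sigma_{\ell-u}$, that truncation selects the same items under $\phi^*$ as under $\phi$. So at most $k-\ell+u$ items of $E(\sigma,\phi^*)$ lie outside $\mathrm{dom}(\psi)$. Each satisfies $f_{wc}(e\mid\psi)\le m_u$, because $\psi_u\subseteq\psi$. Therefore
$$
f(\psi)\ge W-(k-\ell+u)m_u\ge W-\eta=r_{k,\ell}W.\qquad\Box
$$

### 4.2. Hardness of Approximation

The next theorem closes the gap between $1/(p+1)$ and $1/p$ in Tang (2022). For a single matroid it shows that $1/2$ is optimal, although $1-1/\mathrm e$ is attainable for set functions (Calinescu et al. 2011).

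**Theorem 2.** *Fix $p\ge1$. Unless P = NP, no efficient policy guarantees $\alpha_{wc}>1/(p+1)$. This holds even for admissible utilities, an explicitly listed prior, and an intersection of $p$ partition matroids.*

*Proof:* Take a 3-CNF formula. The items are the two literals of each variable, together with the *gadget items* $G=\mathbb Z_{p+1}^{\,p}\times\{0,1\}$. A set is feasible if it contains at most one literal of each variable, and any two of its gadget items differ in each of the first $p$ coordinates. This is an intersection of $p$ partition matroids.

For $a=(a_1,\dots,a_p,s)\in G$ and $0\le i\le p$, let $o^a_i$ be the gadget item whose $c$-th coordinate is $a_c+c-i$ for $c\in[p]$, and whose last coordinate is $1-s$. The set $\{o^a_0,\dots,o^a_p\}$ is feasible. For $i\in[p]$, the distinct items $a$ and $o^a_i$ agree in coordinate $i$, so they cannot both be selected.

The hidden parameter is a uniformly random pair $y=(a,C)$ of a gadget item and a clause. Every gadget item has state $a$. A literal has state $a$ if it occurs in $C$, and state $\bot$ otherwise. Give $o^a_i$ color $i$ for $i\in[p]$, and give all other gadget items color $0$. Let $F_y(S)$ be the number of colors in $S\cap G$.

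This family is transparent. If $S\cap G=\emptyset$, the value is $0$, every gadget item has marginal $1$, and every literal has marginal $0$. Otherwise the states reveal $a$, and hence $F_y$. By Lemma 2 the utility is admissible.

Suppose that the formula is satisfiable. Select the true literals of a satisfying assignment. One of them occurs in $C$ and reveals $a$. Then select $o^a_0,\dots,o^a_p$. This earns $p+1$ on every realization.

Suppose that it is unsatisfiable, and consider any feasible policy. Answer $\bot$ until the policy stops or selects its first gadget item $a$. At every moment its literals extend to an assignment, and this assignment falsifies some clause $C$. So the answers are consistent with $(a',C)$ for every $a'\in G$. If the policy stops, it earns $0$. Otherwise, under $y=(a,C)$ it can never select a nonzero color, so it earns at most $1$.

A policy with ratio above $1/(p+1)$ therefore has worst-case utility above $1$ exactly when the formula is satisfiable. We can test this by running it on all of the polynomially many realizations. $\Box$

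## 5. Robust Adaptive Submodular Maximization

### 5.1. Cardinality Constraint

Let $\mathcal I=\{S:|S|\le k\}$. Let $\pi^a$ be the greedy policy of Golovin and Krause (2011a), which repeatedly selects an item maximizing $f_{avg}(e\mid\psi)$. For a reference policy $\sigma$, the *Average-case Switching Policy* $\pi^{sa}(\sigma,\ell)$ is whichever of
$$
\pi^a_u@\sigma_{\ell-u},\qquad u=0,1,\dots,\ell,
$$
has the largest expected utility. Our hybrid policy concatenates the two switching policies.

> **Algorithm 2: Hybrid Switching Policy $\pi^s$ with parameter $\ell$**
>
> 1. Run $\pi^{sw}(\pi^*_{wc},\ell)$.
> 2. Run $\pi^{sa}(\pi^*_{avg},k-\ell)$ from scratch.

**Theorem 3.** *Let $f$ be admissible and $1\le\ell\le k-1$. Then $\pi^s$ is feasible and*
$$
\alpha_{wc}(\pi^s)\ge r_{k,\ell},\qquad\alpha_{avg}(\pi^s)\ge r_{k,k-\ell}.
$$
*In particular, for $\ell=\lfloor k/2\rfloor$,*
$$
\alpha(\pi^s)\ge r_{k,\lfloor k/2\rfloor}>1-\mathrm e^{-\lfloor k/2\rfloor/k}.
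$$
*The bound $r_{k,\lfloor k/2\rfloor}$ is at least $\ln2/(1+\ln2)$ for even $k$, and tends to this value as $k\to\infty$.*

We need the average-case counterpart of Theorem 1.

**Lemma 3.** *Let $f$ be admissible, let $\sigma$ select at most $k$ items, and let $1\le\ell\le k-1$. Then $f_{avg}(\pi^{sa}(\sigma,\ell))\ge r_{k,\ell}\,f_{avg}(\sigma)$.*

*Proof:* Write $W=f_{avg}(\sigma)$ and $V=f_{avg}(\pi^{sa}(\sigma,\ell))$. Let $\Psi_u$ be the observation of $\pi^a_u$, and put $\bar m_u=\mathbb E\max_ef_{avg}(e\mid\Psi_u)$.

For $u<\ell$, apply Lemma 1(b) to $\pi=\pi^a_u@\sigma_{\ell-u}$. On every realization, $\pi$ omits at most $k-\ell+u$ items of $E(\sigma,\Phi)$. The marginal of each is at most $\max_ef_{avg}(e\mid\Psi_u)$. Hence
$$
W\le V+(k-\ell+u)\,\bar m_u.
$$
The expected gain of greedy step $u+1$ is $\bar m_u$, so
$$
V\ge f_{avg}(\pi^a_\ell)\ge\sum_{u=0}^{\ell-1}\bar m_u\ge h_{k,\ell}(W-V).
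$$
Rearranging proves the lemma. $\Box$

*Proof of Theorem 3:* The two phases select at most $\ell$ and $k-\ell$ items. On every realization, the utility of their union is at least the utility of either phase. Theorem 1 and Lemma 3 give the two ratios. The remaining statements follow from (1), from the monotonicity of $r_{k,\ell}$ in $\ell$, and from $h_{k,\lfloor k/2\rfloor}\to\ln2$. $\Box$

The policy $\pi^s$ is not claimed to be efficient, because it calls two optimal policies. Theorem 7 shows that its guarantee cannot be attained efficiently unless P = NP. The same proof applies to any two feasible reference policies, and gives the same fractions of their values.

### 5.2. Partition Matroid Constraint

Let $E_1,\dots,E_b$ be a partition of $E$, and let $\mathcal I=\{S:|S\cap E_z|\le k_z\text{ for all }z\}$. Put $\kappa=\min_zk_z$.

Tang's subroutines finish one part before starting the next. Ours visit each part at a rate proportional to its capacity. Given quotas $1\le\ell_z\le k_z$, create a *slot* $(z,j)$ for each $j\in[\ell_z]$, and attach to it the interval $I_{z,j}=[(j-1)/k_z,\ j/k_z)$. Let $\star$ stand for either $wc$ or $avg$.

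> **Algorithm 3: Interleaved Greedy Policy $\pi^{\star}$**
>
> 1. Sort the slots by the left endpoints of their intervals.
> 2. For each slot $(z,j)$ in this order, select an item of $E_z$ maximizing $f_\star(e\mid\psi)$, where $\psi$ is the current observation.

Our hybrid policy is $\pi^{int}=\pi^{wc}@\pi^{avg}$, with quotas $\lfloor k_z/2\rfloor$ in the first phase and $\lceil k_z/2\rceil$ in the second. It is feasible and efficient.

**Theorem 4.** *Let $f$ be admissible, $\kappa\ge2$ and $\gamma=\min_z\lfloor k_z/2\rfloor/k_z$. Then*
$$
\alpha(\pi^{int})\ge\max\Big\{\frac\gamma{1+\gamma},\ 1-\mathrm e^{-\gamma\kappa/(\kappa+1)}\Big\}\ge1-\mathrm e^{-1/2}-O(1/\kappa).
$$

The first term of the maximum is Tang's bound. The second is strictly larger whenever $\kappa\ge6$, since then $\gamma\ge3/7$ and $\ln(1+\gamma)/\gamma<6/7$.

We have $\gamma\ge\frac12-\frac1{2\kappa}$, and a concatenation is at least as good as either phase. It therefore suffices to prove the following lemma.

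**Lemma 4.** *Let $\theta=\min_z\ell_z/k_z$ and $\lambda=\kappa/(\kappa+1)$. If $f$ is admissible, then*
$$
\alpha_\star(\pi^\star)\ge\max\{\theta/(1+\theta),\ 1-\mathrm e^{-\lambda\theta}\}.
$$
*For $\star=wc$, worst-case admissibility is enough.*

*Proof:* For $\star=wc$, fix any $\phi\in U^+$, and let all utilities and gains refer to the run on $\phi$. For $\star=avg$, let them denote expectations. Let $\mathrm{OPT}$ be the optimal value of $f_\star$, let $g_{z,j}\ge0$ be the gain in slot $(z,j)$, and let $V$ be the final utility. Let $\psi(t)$ and $V(t)$ be the observation and utility after all slots with left endpoint at most $t$.

For $0\le t<\theta$, each part $z$ has exactly one slot $(z,j_z(t))$ whose interval contains $t$. That slot was processed with an observation contained in $\psi(t)$. By the greedy rule and submodularity, $g_{z,j_z(t)}$ is at least $\max_{e\in E_z}f_\star(e\mid\psi(t))$, or at least its expectation when $\star=avg$. A feasible set has at most $k_z$ items in $E_z$, so Lemma 1 gives
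$$
\mathrm{OPT}\le V(t)+\sum_{z\in[b]}k_z\,g_{z,j_z(t)}.\tag{2}
$$

Spread each gain uniformly over its interval by defining, for $t\ge0$,
$$
P(t)=f(\emptyset)+\sum_{z,j}g_{z,j}\,k_z\,\big|I_{z,j}\cap[0,t]\big|.
$$
Then $P(t)\le V$. Each interval has length at most $1/\kappa$, so $V(t)\le P(t+1/\kappa)$. For almost every $t\in[0,\theta)$, the sum in (2) equals $P'(t)$.

Put $R=\mathrm{OPT}-P$ and $\eta=\mathrm{OPT}-V$. We may assume $\eta>0$. Then $R\ge\eta$ everywhere, and integrating (2) gives
$$
R(t)\ge\eta+\int_t^\theta R(u+1/\kappa)\,du\qquad(0\le t\le\theta).\tag{3}
$$
In particular $\mathrm{OPT}\ge R(0)\ge(1+\theta)\eta$, which is the first bound.

We next show that $R(t)\ge\eta\,\mathrm e^{\lambda(\theta-t)}$ for all $t\ge0$. This is clear for $t\ge\theta$. Let $t<\theta$, and suppose that it holds on $[t+1/\kappa,\infty)$. Since $\mathrm e^{-\lambda/\kappa}\ge1-\lambda/\kappa=\lambda$, inequality (3) gives
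$$
R(t)\ge\eta+\eta\,\frac{\mathrm e^{-\lambda/\kappa}}{\lambda}\big(\mathrm e^{\lambda(\theta-t)}-1\big)\ge\eta\,\mathrm e^{\lambda(\theta-t)}.
$$
Backward induction over intervals of length $1/\kappa$ proves the claim. At $t=0$ it gives $\eta\le\mathrm e^{-\lambda\theta}\,\mathrm{OPT}$, which is the second bound. $\Box$

With $\ell_z=k_z$, Lemma 4 also raises the worst-case ratio for partition matroids from $1/2$ to $1-\mathrm e^{-\kappa/(\kappa+1)}$ whenever $\kappa\ge3$.

### 5.3. $p$-System Constraint

A general $p$-system has no budget that can be halved, so we let the two criteria take turns. Let $S_t$ be the set selected in the first $t$ steps. An item $e$ is *available* at step $t$ if $e\notin S_{t-1}$ and $S_{t-1}\cup\{e\}\in\mathcal I$.

> **Algorithm 4: Alternating Greedy Policy $\pi^{alt}$**
>
> For $t=1,2,\dots$, while some item is available:
>
> 1. If $t$ is odd, select an available $e_t$ maximizing $f_{avg}(e\mid\psi_{t-1})$.
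> 2. If $t$ is even, select an available $e_t$ maximizing $f_{wc}(e\mid\psi_{t-1})$.
>
> Here $\psi_{t-1}$ consists of all earlier observations.

**Theorem 5.** *Let $f$ be admissible, let $\mathcal I$ be a $p$-system, and let $\Delta=\max_ef_{wc}(e\mid\emptyset)$. Then*
$$
f_{avg}(\pi^{alt})\ge\frac{f_{avg}(\pi^*_{avg})}{2p+1},\qquad
f_{wc}(\pi^{alt})\ge\frac{f_{wc}(\pi^*_{wc})-p\Delta}{2p+1}.
$$

*Proof:* Fix a run with $m$ steps and a set $I\in\mathcal I$. Each $e\in I$ is available exactly at steps $1,\dots,t(e)$, for some $t(e)\in[m]$. Let $C_t=\{e\in I:t(e)\le t\}$. The set $S_t$ is a base of $S_t\cup C_t$, and $C_t\in\mathcal I$. Hence $|C_t|\le pt$.

Sort $I$ by increasing $t(e)$, and assign its $i$-th item to step $\lceil i/p\rceil$. Each step receives at most $p$ items. The $i$-th item satisfies $i\le p\,t(e)$, so it is available at its assigned step and at every earlier one.

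Move the items of each even step to the preceding odd step. The greedy rule and adaptive submodularity give
$$
\sum_{e\in I}f_{avg}(e\mid\psi_m)\le2p\sum_{t\text{ odd}}f_{avg}(e_t\mid\psi_{t-1}).
$$
The right side has expectation at most $2p\,f_{avg}(\pi^{alt})$. Lemma 1(b), with $I=E(\pi^*_{avg},\Phi)$, proves the first inequality.

Now instead move the items of each odd step $t\ge3$ to the preceding even step. The items of step $1$ contribute at most $p\Delta$, so
$$
\sum_{e\in I}f_{wc}(e\mid\psi_m)\le p\Delta+2p\sum_{t\text{ even}}f_{wc}(e_t\mid\psi_{t-1})\le p\Delta+2p\,f(\psi_m).
$$
Lemma 1(a), applied to every run, proves the second inequality. $\Box$

### 5.4. Hardness of Approximation

The upper bounds in this section share one construction. It joins two instances so that one governs the worst case and the other governs the expectation.

In a *normalized coverage function*, each item covers a subset of a finite set of weighted points of total weight $1$. The value of a set of items is the weight that it covers.

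Let $A$ and $B$ be disjoint sets of items with independent hidden parameters, and let $y$ denote the pair of parameters. Let $(F^A_y)$ and $(F^B_y)$ be transparent families of normalized coverage functions on $A$ and $B$. Fix a constraint on $A\cup B$. Assume that one feasible policy reaches $F^A_y=1$ for every $y$, and another reaches $F^B_y=1$ for every $y$.

Fix $\delta\in(0,1)$ and $M\ge\delta^{-2}$. Given $y$, *mark* each point of $F^B_y$ independently with probability $1-\mathrm e^{-\delta\mu}$, where $\mu$ is its weight. Add a bit to the state of each item of $B$, equal to $1$ exactly when the item covers a marked point. The *two-sided instance* has utility
$$
f(S,\phi)=F^A_y(S\cap A)+M\cdot\mathbf 1[\text{some item of }S\cap B\text{ has bit }1].
$$

**Lemma 5.** *The two-sided instance is admissible. Let $\pi$ be feasible, and let $S_y$ be the set it selects when the parameter is $y$ and no point is marked. Then*
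$$
F^A_y(S_y\cap A)\ge\alpha_{wc}(\pi)\ \text{ for every }y,\qquad
\mathbb E_y\,F^B_y(S_y\cap B)\ge\alpha_{avg}(\pi)-2\delta.
$$

*Proof:* Minimal dependency follows from transparency, and the items of $A$ are handled as in Lemma 2. Let $S=\mathrm{dom}(\psi)$ and $e\in B\setminus S$. If $\psi$ contains a bit equal to $1$, both marginals of $e$ vanish.

Otherwise, condition on any $y$ consistent with $\psi$. The bits of $\psi$ say exactly that no point covered by $S\cap B$ is marked. So $e$ has bit $1$ with probability
$$
1-\exp\big(-\delta F^B_y(e\mid S\cap B)\big)<1.
$$
By transparency this probability is the same for all consistent $y$. Hence $f_{wc}(e\mid\psi)=0$, and $f_{avg}(e\mid\psi)$ is $M$ times this probability. To compare $\psi\subseteq\psi'$, choose $y$ consistent with $\psi'$ and use submodularity of $F^B_y$. This proves admissibility.

For each $y$, the event that nothing is marked has positive probability, and on it $\pi$ earns $F^A_y(S_y\cap A)$. Since $f_{wc}(\pi^*_{wc})\ge1$, the first inequality follows.

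For any marking, $\pi$ follows its unmarked run until it first sees a bit equal to $1$. It therefore collects $M$ exactly when $S_y\cap B$ covers a marked point. Thus
$$
f_{avg}(\pi)\le1+M\delta\,\mathbb E_yF^B_y(S_y\cap B)\le M\delta\big(\delta+\mathbb E_yF^B_y(S_y\cap B)\big).
$$
Also $f_{avg}(\pi^*_{avg})\ge M(1-\mathrm e^{-\delta})\ge M\delta(1-\delta)$. Since $\alpha_{avg}(\pi)\le1$, we get $f_{avg}(\pi)\ge M\delta(\alpha_{avg}(\pi)-\delta)$. Combining the two bounds gives the second inequality. $\Box$

We now show that Theorem 3 is asymptotically optimal for every division of the budget.

**Theorem 6.** *Let $q,\epsilon\in(0,1)$. For every sufficiently large $k$, there is an admissible instance with cardinality constraint $k$ in which every feasible policy satisfies*
$$
\alpha_{wc}(\pi)\le\rho(q)+\epsilon\qquad\text{or}\qquad\alpha_{avg}(\pi)\le\rho(1-q)+\epsilon.
$$
*For $q=1/2$, every feasible policy has $\alpha(\pi)\le\frac{\ln2}{1+\ln2}+\epsilon$.*

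**The layered family with parameter $q$.** Let $k\ge4$, $J=\lfloor\sqrt k\rfloor$ and $K=\lfloor k/J\rfloor$, so that $JK\le k<J(K+1)$. Let $N>k$ be an integer. The items are the triples $(j,c,i)\in[J]\times\mathbb Z_N\times[K]$. We call $j$ the *layer* and $c$ the *block*.

The hidden parameter consists of independent uniform *shares* $y_{j,i}\in\mathbb Z_N$. Put
$$
\xi_1=0,\qquad\xi_{j+1}=\sum_{i\in[K]}y_{j,i}\pmod N.
$$
Item $(j,c,i)$ is *good* if $c=\xi_j$, and then its state is $y_{j,i}$. Every other item is a *decoy* and has state $\bot$. Thus the good items of a layer jointly reveal the good block of the next layer.

Write $L=L(q)$ and define
$$
v(t)=\frac1{1-\min\{t,q\}},\qquad w_j=\frac1{1+L}\int_{(j-1)/J}^{j/J}v(t)\,dt.
$$
Since $\int_0^1v=1+L$, the weights $w_j$ sum to $1$. If $S$ has $g_j$ good items and $d_j$ decoys in layer $j$, let
$$
F_y(S)=\sum_{j\in[J]}w_j\Big[1-\Big(1-\frac{g_j}K\Big)\Big(1-\frac1K\Big)^{d_j}\Big].\tag{4}
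$$

This is a normalized coverage function. The points of layer $j$ are all vectors with entries in $[K]$ that have one special coordinate and one coordinate for each decoy of the layer. They share the weight $w_j$ equally. The $i$-th good item covers the vectors whose special coordinate is $i$. A decoy covers the vectors in which its own coordinate is $1$.

The family is also transparent. The states of $S$ reveal every $g_j$ and $d_j$. If $g_j>0$, they reveal the good block of layer $j$, and hence all marginals in that layer. If $g_j=0$, then (4) gives a good item and a decoy the same marginal.

Finally, a policy can select all $JK\le k$ good items layer by layer, and so reach $F_y=1$ for every $y$.

Call $S$ *orderly* if $g_j>0$ implies $g_{j-1}=K$ for every $j\ge2$. The next two lemmas are proved in the appendix.

**Lemma 6.** *If $S$ is orderly and $|S|\le qk$, then*
$$
F_y(S)\le\rho(q)+\frac1{1-q}\Big(\frac1J+\frac2{K-1}\Big).
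$$

**Lemma 7.** *Build the two-sided instance from two layered families with the same $k$ and $N$. For any policy selecting at most $k$ items, both $S_y\cap A$ and $S_y\cap B$ are orderly with probability at least $1-2k^2/N$.*

*Proof of Theorem 6:* Use the layered family with parameter $q$ on $A$, and the one with parameter $1-q$ on $B$. Take $k$ so large that the error term of Lemma 6 is at most $\epsilon/2$ for both. Take $N\ge8k^2/\epsilon$ and $\delta=\epsilon/8$.

Suppose that $\alpha_{wc}(\pi)>\rho(q)+\epsilon$, and consider any $y$ for which both sides of $S_y$ are orderly. By Lemmas 5 and 6, $|S_y\cap A|>qk$. Hence $|S_y\cap B|<(1-q)k$, and Lemma 6 gives
$$
F^B_y(S_y\cap B)\le\rho(1-q)+\epsilon/2.
$$
By Lemma 7, the other values of $y$ have total probability at most $\epsilon/4$, and $F^B_y\le1$ always. Lemma 5 now gives
$$
\alpha_{avg}(\pi)\le\rho(1-q)+\epsilon/2+\epsilon/4+2\delta=\rho(1-q)+\epsilon.\qquad\Box
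$$

By averaging, Theorem 6 extends to randomized policies whose worst-case guarantee must hold for every outcome of their coins. If that guarantee is only required in expectation, a fair coin toss between $\pi^*_{wc}$ and $\pi^*_{avg}$ gives $1/2$, but it ensures no positive realized utility.

For efficient policies we use the following result of Feige (1998). For every $\epsilon'>0$, given a set system and an integer $k$, it is NP-hard to distinguish the case in which some $k$ sets cover all points from the case in which no $k$ sets cover more than a $1-1/\mathrm e+\epsilon'$ fraction.

**Theorem 7.** *Fix $\epsilon\in(0,1)$ and $k_0$. Unless P = NP, no efficient policy has $\alpha(\pi)\ge1-\mathrm e^{-1/2}+\epsilon$ on all admissible instances with a cardinality constraint $k\ge k_0$.*

*Proof:* Take an instance of Feige's problem with point set $X$ and $\epsilon'=\epsilon/5$. If $k<k_0$, decide it by enumeration. Otherwise let $A$ and $B$ be two copies of the set system, with uniform point weights and deterministic states.

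Fix an integer $c\ge8/\epsilon$. Form the two-sided instance with marking probability $1/(c|X|)$ and $M=c^2$. This corresponds to some $\delta\in[1/c,2/c]$. All oracle values are rational and computable in polynomial time.

Run the supposed policy with every bit equal to $0$. Suppose that $k$ sets cover $X$. By Lemma 5, each side of the output leaves at most an $\mathrm e^{-1/2}-\epsilon/2$ fraction of $X$ uncovered. The smaller side has at most $\lfloor k/2\rfloor$ sets. Add $\lceil k/2\rceil$ sets to it greedily. Each multiplies the uncovered fraction by at most $1-1/k$, so the final uncovered fraction is at most
$$
(\mathrm e^{-1/2}-\epsilon/2)\,\mathrm e^{-1/2}\le1/\mathrm e-\epsilon/4.
$$
No $k$ sets achieve this in Feige's other case, so the two cases are distinguished in polynomial time. $\Box$

A cardinality constraint is a partition matroid with one part. The limit in Theorem 4 is therefore optimal among efficient policies unless P = NP.

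Our last example shows that the factor in Theorem 5 is nearly optimal, and that its additive term is needed.

**Proposition 1.** *For all integers $p,m\ge1$ and all $\delta\in(0,1)$, there is an admissible instance on a $p$-system with $f_{wc}(\pi^*_{wc})=pm\Delta$ in which every feasible policy has $\alpha(\pi)\le\frac1{2p}+2\delta$. If $m=1$, every feasible policy with $f_{wc}(\pi)>0$ has $\alpha_{avg}(\pi)\le2\delta$.*

*Proof:* Let $|A|=|B|=pm$. Declare a set feasible if it lies within one side or has at most $m$ items. Every base of a set with more than $m$ items has size between $m$ and $pm$, so this is a $p$-system.

On each side, let the value of a set be its size divided by $pm$. In the two-sided instance, $f_{wc}(\pi^*_{wc})=1$ and $\Delta=1/(pm)$. A feasible set has at most $m/2$ items on one of the two sides. If $m=1$, it misses one side entirely. Both claims follow from Lemma 5. $\Box$

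### 5.5. Extension to Weighted Robust Adaptive Submodular Maximization

For $\beta\in(0,1)$, Tang (2022) also studies
$$
\alpha^\beta(\pi)=\min\{\beta\,\alpha_{wc}(\pi),\ (1-\beta)\,\alpha_{avg}(\pi)\}.
$$
Call a pair $(x,x')\in(0,1)^2$ *attainable* if, for every $\epsilon>0$ and all large $k$, every admissible instance with cardinality constraint $k$ has a feasible policy with $\alpha_{wc}\ge x-\epsilon$ and $\alpha_{avg}\ge x'-\epsilon$.

**Corollary 1.** *The pair $(x,x')$ is attainable if and only if*
$$
\mathrm e^{-x/(1-x)}+\mathrm e^{-x'/(1-x')}\ge1.
$$
*As $k\to\infty$, the best guarantee for $\alpha^\beta$ tends to $\beta\rho(q_\beta)$, where $q_\beta$ is the unique solution of $\beta\rho(q)=(1-\beta)\rho(1-q)$.*

*Proof:* The function $\rho$ is an increasing bijection of $(0,1)$, with inverse $\rho^{-1}(x)=1-\mathrm e^{-x/(1-x)}$. The displayed condition thus says that $\rho^{-1}(x)+\rho^{-1}(x')\le1$.

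If it holds, apply Theorem 3 and (1) with $\ell=\lfloor k\rho^{-1}(x)\rfloor$. If it fails, apply Theorem 6 with any $q$ strictly between $1-\rho^{-1}(x')$ and $\rho^{-1}(x)$. Applying both theorems at $q_\beta$ proves the last statement. $\Box$

For partition matroids, use the quotas $\lfloor qk_z\rfloor$ and $k_z-\lfloor qk_z\rfloor$ in Lemma 4. This gives an efficient policy whose two guarantees tend to $1-\mathrm e^{-q}$ and $1-\mathrm e^{-(1-q)}$ as $\kappa\to\infty$. The corresponding limits in Tang (2022) are $q/(1+q)$ and $(1-q)/(2-q)$.

### 5.6. Applications

Tang (2022) verifies admissibility for version-space reduction in pool-based active learning and for adaptive viral marketing under the independent cascade model. That paper also verifies it for minimally dependent, pointwise monotone and submodular utilities with independent states. Theorems 3, 4 and 5 apply to all three. Our upper bounds concern the full class of admissible utilities, so better ratios may be possible for a particular application.

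## 6. Conclusion

Under a large cardinality constraint, the optimal robustness ratio is $\ln2/(1+\ln2)$. For efficient policies it is $1-\mathrm e^{-1/2}$ unless P = NP, and the same holds for partition matroids with large capacities. Two gaps remain. With unlimited computation, the optimal ratio for partition matroids with large capacities lies between these two constants. For $p$-systems in which $p\Delta$ is negligible relative to the worst-case optimum, it lies between $1/(2p+1)$ and $1/(2p)$.

## Appendix. Missing Proofs

### A.1. Proof of Lemma 6

Let $s$ be the number of layers with $g_j=K$, and put $\tau=s/J$. Since $S$ is orderly, these are the first $s$ layers, and $g_j=0$ for $j>s+1$.

For $j>s$ and $t\in((j-1)/J,\ j/J]$, put $x(t)=d_j/(K-1)$. The bound on $|S|$ gives
$$
\tau+\int_\tau^1x(t)\,dt=\frac{s(K-1)+\sum_{j>s}d_j}{J(K-1)}\le\frac{qk}{J(K-1)}\le q\,\frac{K+1}{K-1}\le q+\frac2{K-1}.\tag{5}
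$$

We have $1-1/K\ge\mathrm e^{-1/(K-1)}$, so a layer $j>s+1$ contributes at most $w_j(1-\mathrm e^{-d_j/(K-1)})$ to (4). Every other layer contributes at most its weight. If layer $s+1$ exists, then $(1+L)w_{s+1}\le1/(J(1-q))$. Therefore
$$
(1+L)F_y(S)\le1+L-\int_\tau^1v(t)\,\mathrm e^{-x(t)}\,dt+\frac1{J(1-q)}.\tag{6}
$$

The function $v$ satisfies
$$
\int_\tau^1\ln\frac{v(t)}{v(\tau)}\,dt=q-\min\{\tau,q\}.\tag{7}
$$
Indeed, both sides vanish for $\tau\ge q$. For $\tau<q$, the derivative of the left side in $\tau$ is $-(1-\tau)v'(\tau)/v(\tau)=-1$.

Apply $\mathrm e^z\ge1+z$ with $z=\ln(v(t)/v(\tau))-x(t)$, and then use (5) and (7):
$$
\begin{aligned}
\int_\tau^1v(t)\,\mathrm e^{-x(t)}\,dt
&\ge v(\tau)\int_\tau^1\Big(1+\ln\frac{v(t)}{v(\tau)}-x(t)\Big)dt\\
&\ge v(\tau)\Big(1-\min\{\tau,q\}-\frac2{K-1}\Big)\\
&\ge1-\frac2{(K-1)(1-q)}.
\end{aligned}
$$
Substitute this into (6) and divide by $1+L\ge1$. $\Box$

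### A.2. Proof of Lemma 7

All bits are $0$ in the run that defines $S_y$. Fix one side, a layer $j\ge2$ and an index $i\in[K]$. Let $e^*=(j-1,\xi_{j-1},i)$ be the corresponding good item on that side. Let $\mathcal E$ be the event that $S_y$ contains a good item of layer $j$ on that side but does not contain $e^*$. If either side is not orderly, one of these at most $2JK\le2k$ events occurs. It suffices to show that $\Pr[\mathcal E]\le k/N$.

Condition on all shares on both sides except the share $y_{j-1,i}$ held by $e^*$. Then $\xi_j$ is uniform on $\mathbb Z_N$, and every other good block is fixed. The identity of $e^*$ is fixed. So are the states of all items other than $e^*$ and the items of this layer $j$.

Simulate the policy, answering $\bot$ for every item of this layer, until it stops or asks for $e^*$. Since $N>k$, any $k$ such answers are consistent with some value of the remaining share. The simulation is therefore well defined and selects at most $k$ items.

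The simulation touches a set $T$ of at most $k$ blocks of layer $j$, and $T$ does not depend on $y_{j-1,i}$. If $\xi_j\notin T$, the true run agrees with the simulation. It then either selects $e^*$ or stops without a good item of layer $j$, and $\mathcal E$ fails in both cases. Hence
$$
\Pr[\mathcal E]\le\Pr[\xi_j\in T]\le k/N.\qquad\Box
$$
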